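\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\hReg}{\widehat{\mathrm{Reg}}}
\newcommand{\Op}{O_{\psi}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}

\title{Minimax Regret of Action-Centered Causal Bandits\\ at Every Budget Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
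A platform with a fixed promotion budget must decide who receives which offer
while it is still learning what the offers do. Lin, Yang, and Mo model this as a
contextual bandit with $K$ priced actions, treatment effects linear in an i.i.d.\
$d$-dimensional context, an arbitrary bounded baseline, and a hard budget. They
prove $\widetilde O(Kd\sqrt T)$ regret at a fixed budget rate and leave the optimal
small-budget rate open.

We determine that rate. If the budget pays for $N\le T$ treatments, the minimax
regret against the fluid linear program is
\[
\Theta\Big(\sqrt{KdN\,\min\{d,\ \log(eKT/N)\}}\Big)
\]
whenever $K\le e^d$ and $N\ge\max\{K^2d^2,Kd^3\}$. No logarithmic factor is hidden,
and $T/N$ is arbitrary. The upper bound holds in expectation and with an
exponential tail. It is attained by a polynomial-time algorithm that never
overspends and does not know the context distribution.

We also determine the value of a warm start of radius $\bar\eta$ under a budget.
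For all $K$, $d$, and $N\le T/2$, the minimax regret is
$\min\{\bar\eta N,\sqrt{\bar\eta N}(KT)^{1/4},\sqrt{KdN}\}+\sqrt N$, up to the square
root of a logarithm.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A promotion campaign usually sees many more users than it can afford to treat.
It therefore has two sizes: the number $T$ of arrivals and the number $N$ of
treatments that the budget can fund. The outcome of user $X$ under action $a$ has
mean $f(X)+\tau_a(X)$. Only the conditional average treatment effect (CATE)
$\tau_a$ matters for targeting, while the baseline $f$ may be too complex to learn.

Lin, Yang, and Mo \cite{lin} study this problem for linear CATEs. Their
Theorem~1 gives regret $O(Kd\sqrt T\log(KT/\delta))$ with probability $1-\delta$,
with constants that grow as $N/T$ shrinks. This leaves three questions. Is the
factor $Kd$ necessary? What is the rate when $N\ll T$? How much can a warm start
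save, given that it improves only one of the three summands in their bound?

A smaller budget has two opposing effects. It reduces the value at stake, which
suggests replacing $T$ by $N$. It also lets the benchmark pick its $N$ treatments
more selectively from the $KT$ user--offer pairs, which makes the benchmark harder
to imitate. We show that the second effect costs exactly a factor
$\sqrt{\log(eKT/N)}$, until this factor saturates at $\sqrt d$.

This paper makes three contributions.

(1) A pathwise feasible algorithm whose regret, for bounded outcomes and a bounded
ratio of costs, is $O(\sqrt{KdN\ell})$ with $\ell=\log(eK)+\min\{d,\log(T/N)\}$, for all
$K,d,N,T$ (Theorem~\ref{thm:regret}). At a fixed budget rate this is
$O(\sqrt{KdT\log(eK)})$. The noise may depend on the action, so binary conversions
are covered.

(2) A lower bound that matches up to a universal constant when $K\le e^d$ and $N$
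exceeds a polynomial in $K$ and $d$ (Theorem~\ref{thm:lower}(a)). The hard instances
have zero baseline and satisfy the model assumptions of \cite{lin}.

(3) Upper and lower bounds on the joint dependence on the budget and the
warm-start radius, which agree up to a factor $O(\sqrt{\log(eKdT/N)})$ with no
burn-in (Corollary~\ref{cor:minimax}).

\section{Related Work}
\label{sec:related}

Removing an unknown baseline by randomizing and centering the action is due to
Greenewald et al.\ \cite{greenewald} and Krishnamurthy et al.\ \cite{bose}. Kim et
al.\ \cite{kim} obtain square-root dependence on the dimension for a fixed action
set. Carranza et al.\ \cite{carranza} handle i.i.d.\ contexts through a
treatment-effect oracle, which gives $\widetilde O(K\sqrt{dT})$ for $Kd$ parameters.
None of these works has a budget. Our model is that of \cite{lin}, from which we
also take balanced sampling of a pair of actions and the signed pseudo-outcome.

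Without contexts, bandits with knapsacks admit regret bounds that scale with the
budget \cite{bwk}. The contextual bounds we know of scale with $\sqrt T$. For
linear rewards with $Kd$ parameters, Agrawal and Devanur \cite{ad} give
$\widetilde O(Kd\sqrt T)$ at a fixed budget rate. Regression oracles improve this to
$\widetilde O(K\sqrt{dT})$ \cite{han,slivkins}. Chzhen et al.\ \cite{chzhen} and Guo
and Liu \cite{guo} allow budgets down to order $\sqrt T$, and Ben Yahmed
\cite{benyahmed} gives instance-dependent bounds for soft constraints. These
papers treat unknown costs and several constraints, which we do not. They require
the whole reward, including the baseline, to be realizable.

For linear contextual bandits with neither baseline nor budget, Auer \cite{auer}
and Chu et al.\ \cite{chu} obtain square-root dimension dependence by keeping the
design independent of the noise, as we do. Further factors are unavoidable for
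general oblivious \cite{li} or adaptive \cite{jin} features. Dimension-free rates of
order $T^{3/4}$ and inverse-gap weighting originate with Abe and Long \cite{abe}.
Our intermediate warm-start term is a budgeted counterpart of their
$K^{1/4}T^{3/4}$ lower bound. Offline data without a budget are studied in
\cite{zhan}.

Several of our tools are borrowed. The induction comparing true and estimated
policy regret follows \cite{monster,adl,falcon}, and the price update is adaptive
pacing \cite{balseiro}. Our exploration bonus is a step of Wynn's sequential design
\cite{wynn}; related bandit rules appear in \cite{foster,xu,zanette}. Bounding a
selection effect by the logarithm of its selectivity is in the spirit of
\cite{russo}. The lower bound controls mutual information through a sequential
predictor \cite{yang}, here online gradient descent \cite{clw}. The new steps are a
self-bounding recursion that removes the logarithm from the elliptical potential
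under a budget, a confidence bound that is uniform over feasible policies, and the
construction showing that its logarithm is necessary.

\section{Problem Setting}
\label{sec:setup}

\subsection{Linear CATEs With an Arbitrary Baseline}

In round $t=1,\dots,T$ the learner sees $X_t\in\R^d$, chooses
$A_t\in\A=\{0,1,\dots,K\}$, and observes
\[
Y_t=f(X_t)+\tau_{A_t}(X_t)+\xi_t,\qquad \tau_a(x)=x^\top\theta_a^\star,\qquad
\theta_0^\star=0 .
\]
Action $0$ is the control. Let $\theta^\star\in\R^D$, $D:=Kd$, stack
$\theta_1^\star,\dots,\theta_K^\star$. With $z(x,a):=e_a\otimes x$ and $z(x,0):=0$, we
have $\tau_a(x)=z(x,a)^\top\theta^\star$.

\begin{assumption}[Contexts and outcomes]\label{ass:model}
Each $X_t$ is drawn from an unknown law $P_X$, independently of the past. We have
$\|X_t\|_2\le L$, $\|\theta^\star\|_2\le S$, $|f|\le F$, and $|\xi_t|\le\Xi$. The noise
has mean zero given the past, $X_t$, and the learner's random choices in round $t$.
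\end{assumption}

\begin{assumption}[Costs]\label{ass:cost}
The known costs satisfy $c(x,0)=0$ and $0<c_{\min}\le c(x,a)\le c_{\max}$ for
$a\ne0$. The budget is $B\ge c_{\min}$.
\end{assumption}

\begin{assumption}[Warm start]\label{ass:warm}
The learner is given $\hat\theta^{(0)}$ and $\bar\eta\le2S$ with
$\|\hat\theta^{(0)}\|_2\le S$ and $\|\hat\theta^{(0)}-\theta^\star\|_2\le\bar\eta$.
\end{assumption}

A cold start is $\hat\theta^{(0)}=0$, $\bar\eta=S$. If an independent offline
procedure supplies the radius with failure probability $\delta'$, add $\delta'$ to
the failure probability below. Unlike \cite{lin}, we do not need $\xi_t$ to be
independent of $A_t$.

\subsection{Budget and Regret}

A learner must satisfy $\sum_tc(X_t,A_t)\le B$ on every path. For a randomized
policy $\pi$, let $\E_\pi$ integrate over a fresh $X\sim P_X$ and
$A\sim\pi(\cdot\mid X)$. Put $V(\pi)=\E_\pi\tau_A(X)$ and $C(\pi)=\E_\pi c(X,A)$. With
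$\rho=B/T$, the feasible policies are $\Pi=\{\pi:C(\pi)\le\rho\}$, and
\[
\OPT:=\max_{\pi\in\Pi}V(\pi),\qquad R(T):=T\cdot\OPT-\sum_{t=1}^T\tau_{A_t}(X_t).
\]
The maximum is attained by some $\pi^\star$ \cite[Appendix B]{lin}. Our bounds use
\begin{gather*}
N:=\min\{T,B/c_{\min}\},\quad p:=\frac NT,\quad \kappa:=\frac{c_{\max}}{c_{\min}},\quad
H:=F+\Xi+3LS,\quad r:=\frac{L\bar\eta}{H},\\
\ell:=\log(eK)+\min\{d,\log(T/N)\},\qquad \bar\ell:=\log(eKdT/N)\ge\ell .
\end{gather*}
The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide only universal constants.

For the algorithm and its analysis, divide contexts by $L$, outcomes by $H$, and
costs and budget by $c_{\min}$. Replace $B$ by $\min\{B,\kappa T\}$, which does not
change the problem. Then
\begin{equation}
\|X_t\|_2\le1,\quad |Y_t|\le1,\quad
\|\theta^\star\|_2,\|\hat\theta^{(0)}\|_2\le\tfrac13,\quad
\|\hat\theta^{(0)}-\theta^\star\|_2\le r\le\tfrac23,\quad p\le\rho\le\kappa p .
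\label{eq:normal}
\end{equation}
Priced actions cost between $1$ and $\kappa$. Hence every $\pi\in\Pi$ treats with
probability at most $p$.

\section{Algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg:main} runs in epochs, each made of one or more blocks. During
epoch $k$ it holds fixed an estimate $\hat\tau^k_a(x)\in[-1,1]$ with
$\hat\tau^k_0=0$. In each round it selects a pair of actions and tosses a fair coin
between them. Only the data of epoch $k$ are used to build $\hat\tau^{k+1}$. Ties
are always broken lexicographically.

\subsection{Paired Action-Centered Update}

Let $u(x,a,b):=\frac12\{z(x,a)-z(x,b)\}$, so $\|u\|_2\le1$. Given the pair
$(a_t,b_t)$, draw a uniform sign $\sigma_t$. Propose $A_t=a_t$ if $\sigma_t=1$ and
$A_t=b_t$ otherwise. With $u_t=u(X_t,a_t,b_t)$, the baseline cancels:
\begin{equation}
\E[\sigma_tY_t\mid\text{past},X_t,a_t,b_t]=u_t^\top\theta^\star .
\label{eq:center}
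\end{equation}
At the end of epoch $k$, with sums over that epoch, set
\begin{equation}
\Sigma=\alpha_kI+\sum_tu_tu_t^\top,\qquad
\hat\theta=\Sigma^{-1}\Big(\alpha_k\hat\theta^{(0)}+\sum_tu_t\sigma_tY_t\Big).
\label{eq:ridge}
\end{equation}
We write $\Sigma_{t-1}$ for this matrix restricted to the epoch's rounds before $t$.

\subsection{Budget Control}

Let $\pi_t(\cdot\mid x)$ be the law of the proposal given the past and $X_t=x$. At
the start of a block of length $m$, the price $\lambda$ is reset to zero. It then
follows
\begin{equation}
\lambda_{t+1}=\Big[\lambda_t+\frac{c_t-\rho}{\kappa\sqrt{mp}}\Big]_+,\qquad
c_t:=\sum_a\pi_t(a\mid X_t)\,c(X_t,a).
\label{eq:price}
\end{equation}
The update uses the mean cost $c_t$, so the pairs of an epoch do not depend on that
epoch's signs or outcomes. The estimated gap of an action is
\[
G_t(x,a):=\max_b\{\hat\tau^k_b(x)-\lambda_tc(x,b)\}-\{\hat\tau^k_a(x)-\lambda_tc(x,a)\}.
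\]
The \emph{greedy} action is the first one with zero gap.

\subsection{Pair Selection and Information Accumulation}

The main rule is the design rule, which does not use $\bar\eta$. The other two are
needed only to exploit an accurate warm start.

\paragraph{Design rule.}
Put $m_j=2^j\lceil D\ell/p\rceil$ and $\gamma_j=\sqrt{m_jp\ell/D}$ for $j\ge0$. Epoch
$k$ has $\alpha_k=\ell$ and blocks of lengths $m_1,\dots,m_k$. In block $j$, the pair
maximizes, over $(a,b)\in\A^2$,
\begin{equation}
\gamma_j\|u(X_t,a,b)\|^2_{\Sigma_{t-1}^{-1}}-\tfrac12\{G_t(X_t,a)+G_t(X_t,b)\}.
\label{eq:design-rule}
\end{equation}
The next estimate is $\hat\tau^{k+1}(0)=0$ and, for $x\ne0$, the solution of the
linear program
\begin{equation}
\min_{y\in[-1,1]^{K+1},\ y_0=0}\ \max_{a\ne b}\
\frac{|(y_a-y_b)/2-u(x,a,b)^\top\hat\theta|}{\|u(x,a,b)\|_{\Sigma^{-1}}}.
\label{eq:project}
\end{equation}
This makes the estimate bounded while preserving the accuracy of its contrasts.

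\paragraph{Inverse-gap rule.}
Epoch $k$ is one block of length $m_k=2^k\lceil1/p\rceil$. Put
$\omega_k=\sqrt{rp}\,(K\bar\ell/m_k)^{1/4}$ and
$\alpha_k=\bar\ell\max\{1,p^2/\omega_k^2\}$. Let $b_t$ be greedy. Take $a_t=a\ne b_t$
with probability $q_t(a\mid X_t)$, where
\[
q_t(a\mid x)=\frac{\omega_k}{K\{\omega_k+G_t(x,a)\}},
\]
and take $a_t=b_t$ with the remaining probability. The next estimate is
$z(x,a)^\top\hat\theta$ clipped to $[-1,1]$.

\paragraph{Plug-in rule.}
There is a single block of length $T$, and $a_t=b_t$ is greedy.

\begin{algorithm}[t]
\caption{Paired action-centered learning under a hard budget.}
\label{alg:main}
\begin{algorithmic}[1]
\State Use the plug-in, inverse-gap, or design rule according as the first, second,
or third term of the minimum in Eq.~\eqref{eq:rate} is smallest. Set
$\hat\tau^1_a(x)=z(x,a)^\top\hat\theta^{(0)}$.
\For{epochs $k=1,2,\dots$, stopping after round $T$}
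  \For{each block of the epoch, and each round $t$ of the block}
    \State If $t$ opens the block, set $\lambda_t\gets0$.
    \State Observe $X_t$, select $(a_t,b_t)$, draw $\sigma_t$, and form $A_t$.
    \State If $A_t$ is unaffordable, play the control in rounds $t,\dots,T$ and stop.
    \State Play $A_t$, observe $Y_t$, and update the price by Eq.~\eqref{eq:price}.
  \EndFor
  \State Compute $\hat\theta$ by Eq.~\eqref{eq:ridge} and define $\hat\tau^{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Estimates are evaluated only at observed contexts, so each round takes time
polynomial in $K$ and $d$.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Regret Bound}

\begin{theorem}[Regret]\label{thm:regret}
Under Assumptions~\ref{ass:model}--\ref{ass:warm}, let
\begin{equation}
\mathcal U:=\min\Big\{rN,\ \ \sqrt{rN}\,(KT\bar\ell)^{1/4},\ \ \sqrt{KdN\ell}\Big\}
+\kappa\sqrt N .
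\label{eq:rate}
\end{equation}
Algorithm~\ref{alg:main} never exceeds the budget. For a universal constant $C_0$,
it satisfies $\E R(T)\le C_0H\mathcal U$ and, for every $\delta\in(0,1)$,
\[
\PP\big(R(T)\le C_0H\mathcal U\log(2/\delta)\big)\ge1-\delta .
\]
\end{theorem}

Since $\ell\le2Kd$ and $N\le T$, this is never worse in order than Theorem~1 of
\cite{lin}. Since $\ell\le d+\log(eK)$, it stays bounded as $T\to\infty$ with $B$
fixed.

To avoid union bounds over epochs, we track exponential moments. Let
$\|Z\|_\psi=\inf\{s>0:\E e^{Z_+/s}\le2\}$. This functional is monotone, positively
homogeneous, and subadditive under any dependence. It satisfies
$\E Z\le\|Z\|_\psi$ and $\PP(Z>\|Z\|_\psi\log(2/\delta))\le\delta$. Also,
$\E e^{Z/s}\le1$ implies $\|Z\|_\psi\le s$. For deterministic $s$, we write $\Op(s)$ for
a nonnegative random variable $Z$ with $\|Z\|_\psi\lesssim s$.

The lemmas below concern the \emph{uncapped run}, which omits the affordability
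test and completes its last epoch with fictitious i.i.d.\ contexts. Let $\hat V_k$
be the policy value under $\hat\tau^k$. For $\pi\in\Pi$ define
\[
\Reg(\pi)=\OPT-V(\pi),\qquad \hReg_k(\pi)=\sup_{\pi'\in\Pi}\hat V_k(\pi')-\hat V_k(\pi).
\]
Both lie in $[0,2p]$. Let $g_t=\sum_a\pi_t(a\mid X_t)G_t(X_t,a)$ be the mean gap in
round $t$. The target loss for a block of length $m_j$ is
\[
\cE_j:=\kappa\sqrt{m_jp}+
\begin{cases}
\gamma_jD=\sqrt{D\ell m_jp}&\text{(design rule)},\\
m_j\omega_j=\sqrt{rm_jp}\,(Km_j\bar\ell)^{1/4}&\text{(inverse-gap rule)}.
\end{cases}
\]
In both cases $\sqrt2\le\cE_{j+1}/\cE_j\le2$ and $\cE_1/m_1\ge p/2$.

\begin{lemma}[Pacing]\label{lem:pace}
Consider the first $n$ rounds of a block of length $m$ in epoch $k$, and suppose
$g_t\le\gamma$ for a deterministic $\gamma$. Let $\bar\pi=\frac1n\sum_t\pi_t$. Let
$\pi^\circ\in\Pi$ follow $\bar\pi$ with probability $s=\min\{1,\rho/C(\bar\pi)\}$ and play
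the control otherwise. There is a random variable $Z$ with
$0\le Z\lesssim\sum_tg_t+\Op(\kappa\sqrt{mp}+\gamma)$ such that:

(a) $nC(\bar\pi)$ and $\sum_tc(X_t,A_t)$ are at most $n\rho+Z$, and
$\sum_t\tau_{A_t}(X_t)\ge nV(\pi^\circ)-Z$;

(b) $n\,\hReg_k(\pi^\circ)\le Z$;

(c) $\sum_t\E_\pi G_t\le n\,\hReg_k(\pi)+Z$ for all $\pi\in\Pi$.
\end{lemma}

\begin{lemma}[Transfer between epochs]\label{lem:transfer}
Under the design or inverse-gap rule, each block of length $m_j$ has
$\sum_tg_t=\Op(\cE_j)$ and $g_t\le\cE_j$. For each epoch $k$ there is
$\epsilon_k=\Op(\cE_k/m_k)$ such that, for all $\pi,\pi'\in\Pi$,
\begin{equation}
\big|(\hat V_{k+1}-V)(\pi)-(\hat V_{k+1}-V)(\pi')\big|
\le\tfrac18\big\{\hReg_k(\pi)+\hReg_k(\pi')\big\}+\epsilon_k .
\label{eq:transfer}
\end{equation}
\end{lemma}

These are proved in Appendices~\ref{app:pace} and~\ref{app:design}.

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
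Feasibility holds by construction. It suffices to prove
$\|R(T)\|_\psi\lesssim\mathcal U$ in the units of Eq.~\eqref{eq:normal}.

Let $R^{\mathrm u}$ and $B^{\mathrm u}$ be the regret and spend of the uncapped run through
round $T$. The two runs agree before the first unaffordable proposal. That
proposal takes the uncapped spend above $B$, and each later treatment costs at
least one. Thus at most $1+(B^{\mathrm u}-B)_+$ treatments are dropped, and
\begin{equation}
R(T)\le R^{\mathrm u}+1+(B^{\mathrm u}-B)_+ .
\label{eq:cap}
\end{equation}

Under the plug-in rule, $g_t=0$ and $|\hat V_1-V|\le rp$ on $\Pi$, so
$\Reg\le\hReg_1+2rp$. Lemma~\ref{lem:pace} and Eq.~\eqref{eq:cap} give
$R(T)\le2rN+\Op(\kappa\sqrt N)$.

For the other rules, put $\Delta_1=2p$ and $\Delta_{k+1}=\Delta_k/2+2\epsilon_k$. We
claim that
\begin{equation}
|\hReg_k(\pi)-\Reg(\pi)|\le\tfrac12\Reg(\pi)+\Delta_k\qquad\text{for all }\pi\in\Pi .
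\label{eq:induct}
\end{equation}
This is clear for $k=1$. If it holds for $k$, then Eq.~\eqref{eq:transfer} with
$\pi'=\pi^\star$ gives
\[
\big|\hReg_{k+1}(\pi)-\hReg_{k+1}(\pi^\star)-\Reg(\pi)\big|
\le\tfrac3{16}\Reg(\pi)+\tfrac12\Delta_{k+1}.
\]
In particular $\hReg_{k+1}(\pi^\star)\le\hReg_{k+1}(\pi)+\Delta_{k+1}/2$. Taking the
infimum over $\pi$ gives $\hReg_{k+1}(\pi^\star)\le\Delta_{k+1}/2$, and the claim
follows for $k+1$. The sequence $\cE_k/m_k$ shrinks by a factor at most $\sqrt2<2$
per step, so the recursion yields $\Delta_k=\Op(\cE_k/m_k)$.

Now take a block of length $m_j$ in epoch $k$, of which $n\ge1$ rounds lie within
the horizon. By Lemma~\ref{lem:transfer}, Lemma~\ref{lem:pace} holds with
$Z=\Op(\cE_j)$. These rounds spend at most $n\rho+Z$. By Eq.~\eqref{eq:induct},
their regret is at most
\[
n\Reg(\pi^\circ)+Z\le2n\hReg_k(\pi^\circ)+2n\Delta_k+Z\le3Z+2m_j\Delta_k .
\]
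Summing geometric series, epoch $k$ contributes $\Op(\cE_k)$ to both regret and
overspending. If round $T$ lies in epoch $k^*$, Eq.~\eqref{eq:cap} gives
$R(T)\le\Op(\cE_{k^*})$.

If $k^*\ge2$, then $m_{k^*}\le2T$. So $\cE_{k^*}$ is at most a constant times
$\kappa\sqrt N$ plus the rule's term in Eq.~\eqref{eq:rate}. If $k^*=1$, then
$N\le m_1p$. This is at most $4D\ell$ under the design rule and at most $4$ under the
inverse-gap rule, so the trivial bound $R(T)\le2N$ suffices.
\end{proof}

\subsection{Minimax Optimality}

Fix $F=L=S=\Xi=1$, unit costs, an integer budget $B=N\in[1,T]$, and
$\bar\eta\in(0,1]$. Let $\mathfrak R$ be the infimum over feasible learners of the
supremum of $\E R(T)$ over instances and warm starts satisfying
Assumptions~\ref{ass:model}--\ref{ass:warm}. The case $\bar\eta=1$ contains the cold
start. Put
\[
\ell_\star:=\min\{d,\log(eKT/N)\},\qquad
\mathcal L:=\min\big\{\bar\eta N,\ \sqrt{\bar\eta N}(KT)^{1/4},\ \sqrt{KdN}\big\}.
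\]

\begin{theorem}[Lower bounds]\label{thm:lower}
The following hold even if $P_X$ is known, $f=0$, and the noise is i.i.d.\ and
independent of contexts and actions. In (a) and (b) one can take
$\hat\theta^{(0)}=0$.

(a) If $K\le e^d$ and $N\ge\max\{K^2d^2/\bar\eta^2,\,Kd^3\}$, then
$\mathfrak R\gtrsim\sqrt{KdN\ell_\star}$.

(b) For all parameters, $\mathfrak R\gtrsim\mathcal L$.

(c) If $N\le T/2$, then $\mathfrak R\gtrsim\sqrt N$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) hides about $Kd/\ell_\star$
codewords, each carrying about $\ell_\star$ bits, in the parameter. Each codeword
identifies a rare type of user who responds best to one offer. All these types
together absorb only half the budget, so a learner must decode a constant fraction
of the codewords to compete. Part (c) is the familiar gap of the fluid relaxation.

\begin{corollary}[Minimax rate]\label{cor:minimax}
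Under the conditions of Theorem~\ref{thm:lower}(a),
\[
\mathfrak R\asymp\sqrt{KdN\min\{d,\log(eKT/N)\}} .
\]
For all $K,d,\bar\eta$ and $N\le T/2$, we have
$\mathcal L+\sqrt N\lesssim\mathfrak R\lesssim\sqrt{\bar\ell}\,\mathcal L+\sqrt N$.
\end{corollary}

\begin{proof}
If $K\le e^d$, then $\ell\le3d$ and $\ell\le\log(eKT/N)$, so $\ell\le3\ell_\star$. Apply
Theorems~\ref{thm:regret} and~\ref{thm:lower} with $H=5$ and $\kappa=1$.
\end{proof}

Under the conditions of part (a), the rate is $\sqrt{KdT\log(eK)}$ at a fixed budget
rate and $d\sqrt{KN}$ once $KT/N\ge e^d$. Up to logarithms, a certified radius lowers
the learning term exactly when $\bar\eta<\max\{\sqrt{Kd/N},d\sqrt{K/T}\}$. For
$\bar\eta=\sqrt{Kd/n_{\mathrm{off}}}$, this means an offline sample of size
$n_{\mathrm{off}}>\min\{N,T/d\}$.

\section{Conclusion}

With bounded outcomes and comparable known costs, the regret of budgeted
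action-centered learning is governed by the number of affordable treatments.
Without an informative warm start, the horizon enters only through the selectivity
$\log(eKT/N)$, capped at $d$. An arbitrary bounded baseline costs at most a constant
factor.

The characterization up to constants requires $K\le e^d$ and the stated lower bound
on $N$. When $K>e^d$ and $N$ is that large, our bounds differ by
$O(\sqrt{\log K})$. We have not determined the exact logarithmic factors for smaller
$N$ or smaller radii. Our guarantees concern Algorithm~\ref{alg:main} and make no
claim about the algorithm of \cite{lin}.

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Proof of the Pacing Lemma}
\label{app:pace}

Write $\E_{t-1}$ for expectation given everything before $X_t$.

\begin{lemma}[Relative concentration]\label{lem:conc}
Let $U_1,\dots,U_n\in[0,b]$ be adapted, and put $\bar U_t=\E_{t-1}U_t$. For
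$0<\varepsilon\le1$,
\[
\Big|\sum_t(U_t-\bar U_t)\Big|
\le2\varepsilon\min\Big\{\sum_tU_t,\sum_t\bar U_t\Big\}+\Op(b/\varepsilon).
\]
\end{lemma}

\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have
$\E_{t-1}e^{\pm\varepsilon U_t/b}\le\exp\{(\pm\varepsilon+\varepsilon^2)\bar U_t/b\}$. Hence
$W_\pm=\pm\sum(U_t-\bar U_t)-\varepsilon\sum\bar U_t$ satisfies
$\E e^{\varepsilon W_\pm/b}\le1$, and
$|\sum(U_t-\bar U_t)|\le\varepsilon\sum\bar U_t+\Op(b/\varepsilon)$. The case
$\varepsilon=1/2$ gives $\sum\bar U_t\le2\sum U_t+\Op(b)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pace}]
Number the rounds $1,\dots,n$. Put $E=\kappa\sqrt{mp}$, $g=\sum_tg_t$, and
$\varepsilon=(mp)^{-1/2}$. Every block has $mp\ge1$, so $\varepsilon\le1$. Call a quantity
\emph{small} if it is at most a universal multiple of $g+\Op(E+\gamma)$.

The control has score zero and $\hat\tau_a^k(x)\le\min\{1,c(x,a)\}$. Averaging the
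definition of $G_t$ over the proposal gives
\begin{equation}
\lambda_tc_t\le\min\{1,c_t\}+g_t .
\label{eq:price-cost}
\end{equation}
In particular $c_t\le g_t$ whenever $\lambda_t\ge2$. Starting from the last round with
$\lambda_t<2$, we obtain $\lambda_{n+1}\le2+(\kappa+g)/E$. By Eq.~\eqref{eq:price},
\[
\sum_t(c_t-\rho)\le E\lambda_{n+1}\le3E+g .
\]
Since $\varepsilon n\rho\le E$, this also gives $\varepsilon\sum_tc_t\le4E+g$. Squaring
Eq.~\eqref{eq:price} and telescoping from $\lambda_1=0$ gives
\[
\sum_t\lambda_t(\rho-c_t)\le\frac1{2E}\sum_t(c_t-\rho)^2
\le\frac\varepsilon2\sum_t(c_t+\rho)\le3E+g .
\]

We next replace $c_t$ by $\E_{t-1}c_t=C(\pi_t)$. By Eq.~\eqref{eq:price-cost},
$\lambda_tc_t=U_t+U_t'$ with $U_t=\min\{\lambda_tc_t,1,c_t\}$ and $0\le U_t'\le g_t$. Apply
Lemma~\ref{lem:conc} to $c_t$ and $U_t$ with parameters $(\kappa,\varepsilon)$, and to
$U_t'$ and $g_t$ with parameters $(\gamma,1)$. Since $\lambda_t$ is predictable, the
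three sums
\begin{equation}
\sum_t\{C(\pi_t)-\rho\},\qquad\sum_t\lambda_t\{\rho-C(\pi_t)\},\qquad\sum_t\E_{\pi_t}G_t
\label{eq:small}
\end{equation}
are small. So is $\varepsilon\sum_tC(\pi_t)$.

The realized cost and the positive and negative parts of $\tau_{A_t}(X_t)$ lie in
$[0,\kappa]$ and have conditional means at most $C(\pi_t)$. By Lemma~\ref{lem:conc},
the realized spend and value differ from $nC(\bar\pi)$ and $nV(\bar\pi)$ by small
amounts. Moreover,
\[
n|V(\bar\pi)-V(\pi^\circ)|\le n(1-s)C(\bar\pi)=n\{C(\bar\pi)-\rho\}_+
\]
is small, and the same bound holds for $\hat V_k$. This proves (a).

Finally, $\E_\pi G_t+\hat V_k(\pi)-\lambda_tC(\pi)$ does not depend on $\pi$. Comparing
$\pi\in\Pi$ with $\pi_t$ gives
\[
\E_\pi G_t+\hat V_k(\pi)\le\hat V_k(\pi_t)+\E_{\pi_t}G_t+\lambda_t\{\rho-C(\pi_t)\}.
\]
Sum over $t$, use Eq.~\eqref{eq:small}, and replace $\bar\pi$ by $\pi^\circ$. For a
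small $Z$ that does not depend on $\pi$,
\[
\sum_t\E_\pi G_t+n\hReg_k(\pi^\circ)\le n\hReg_k(\pi)+Z .
\]
Both terms on the left are nonnegative. This gives (c), and the infimum over $\pi$
gives (b).
\end{proof}

\section{Design and Confidence Lemmas}
\label{app:design}

A \emph{pair policy} $\nu$ maps contexts to distributions on $\A^2$. Let $\pi_\nu$
play a uniformly chosen member of the pair, and call $\nu$ feasible if
$\pi_\nu\in\Pi$. A feasible $\nu$ selects a pair other than $(0,0)$ with probability
at most $2p$.

Fix an epoch $k$ of the design rule. Let $\Sigma_{(j)}$ be the Gram matrix after
block $j$, with $\Sigma_{(0)}=\ell I$, and put
$w_j(\nu)=\E_\nu\|u(X,a,b)\|^2_{\Sigma_{(j)}^{-1}}$. The next lemma rests on a feedback
between consecutive blocks. A block's play is nearly optimal, so the preceding
block has already covered it. It therefore adds little to the log-determinant,
which in turn keeps its exploration cheap.

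\begin{lemma}[Design without a logarithm]\label{lem:design}
For each block $j\le k$ there is $Z_j=\Op(\cE_j)$ such that the block has
$\sum_tg_t\le Z_j$ and $g_t\le\gamma_j$, and
\begin{equation}
\gamma_jw_j(\nu)\le\hReg_k(\pi_\nu)+Z_j/m_j\qquad\text{for all feasible }\nu .
\label{eq:cover}
\end{equation}
\end{lemma}

\begin{proof}
Let $W_j=\sum_t\|u_t\|^2_{\Sigma_{t-1}^{-1}}$, summed over block $j$. Each term is at most
one. The greedy action paired with itself has score zero in
Eq.~\eqref{eq:design-rule}, so $g_t\le\gamma_j\|u_t\|^2_{\Sigma_{t-1}^{-1}}\le\gamma_j$.

At every possible context, the selected pair has score at least that of any other
pair. Since $\Sigma_{t-1}\preceq\Sigma_{(j)}$, integration gives, for all $\nu$ at once,
\[
\gamma_jw_j(\nu)\le\E_{\pi_\nu}G_t+\gamma_j\E_{t-1}\|u_t\|^2_{\Sigma_{t-1}^{-1}} .
\]
Sum over the block and apply Lemmas~\ref{lem:pace}(c) and~\ref{lem:conc}. We obtain
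$Z_j$ for which Eq.~\eqref{eq:cover} and conclusions (a)--(c) of
Lemma~\ref{lem:pace} hold, and for which
\begin{equation}
\gamma_jW_j\le Z_j\le C_1\gamma_jW_j+\Op(\cE_j)
\label{eq:ZW}
\end{equation}
with $C_1$ universal. Equation~\eqref{eq:cover} also holds for $j=0$ with
$Z_0=4\gamma_0D$, because $w_0(\nu)\le2p/\ell$ and $m_0p\le2D\ell$.

It remains to bound $W_j$. The determinant identity, the inequality
$x\le2\log(1+x)$ on $[0,1]$, and the AM--GM inequality give
\[
W_j\le2\log\frac{\det\Sigma_{(j)}}{\det\Sigma_{(j-1)}}\le2D\log\Big(1+\frac{Q_j}D\Big),
\qquad Q_j:=\sum_t\|u_t\|^2_{\Sigma_{(j-1)}^{-1}} .
\]
Let $\bar\nu$ be the average of the pair policies used in block $j$.
Lemma~\ref{lem:conc} gives $Q_j\le2m_jw_{j-1}(\bar\nu)+\Op(1)$.

With $s$ as in Lemma~\ref{lem:pace}, let $\nu^\circ$ follow $\bar\nu$ with probability
$s$ and select $(0,0)$ otherwise. It is feasible and induces $\pi^\circ$. Put
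$y=(Z_{j-1}+Z_j)/(\gamma_jD)$. Since $m_j\rho\ge m_jp\ge\gamma_jD$,
Lemma~\ref{lem:pace}(a) gives $1/s\le1+y$. Equation~\eqref{eq:cover} for block $j-1$
holds for all feasible pair policies, so it applies to the random $\nu^\circ$. With
Lemma~\ref{lem:pace}(b), it gives
\[
m_jw_{j-1}(\nu^\circ)\le\frac{Z_j+2Z_{j-1}}{\gamma_{j-1}}\le3Dy .
\]
Since $w_{j-1}(\bar\nu)=w_{j-1}(\nu^\circ)/s$, we get $Q_j\le6Dy(1+y)+\Op(1)$. Therefore
\[
W_j\le4D\log(1+3y)+\Op(1).
\]
The function $4C_1\log(1+3y)-y/3$ is bounded above on $[0,\infty)$. So
Eq.~\eqref{eq:ZW} yields $Z_j\le\frac13(Z_{j-1}+Z_j)+\Op(\cE_j)$, that is,
$Z_j\le\frac12Z_{j-1}+\Op(\cE_j)$. The constant does not depend on $j$, and $\cE_j$
increases. Unrolling the recursion gives $Z_j=\Op(\cE_j)$.
\end{proof}

For either learning rule, fix an epoch and write $\alpha=\alpha_k$. The error of
Eq.~\eqref{eq:ridge} splits as $\hat\theta-\theta^\star=\beta+v$, where
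\[
\beta=\alpha\Sigma^{-1}(\hat\theta^{(0)}-\theta^\star),\qquad
v=\Sigma^{-1}\sum_tu_t(\sigma_tY_t-u_t^\top\theta^\star).
\]
Since $\Sigma\succeq\alpha I$, we have $\|\beta\|_2\le r$ and
$\|\beta\|_\Sigma^2\le\alpha r^2$. With $0/0=0$, define the standardized noise
\[
\chi(x):=\max_{a,b}\frac{|u(x,a,b)^\top v|}{\|u(x,a,b)\|_{\Sigma^{-1}}}.
\]

\begin{lemma}[Confidence on every affordable subpopulation]\label{lem:conf}
There is $\Gamma=\Op(\ell)$ such that $\E_X[h(X)\chi(X)^2]\le2p\Gamma$ simultaneously
for all functions $h$ with $0\le h\le1$ and $\E_Xh(X)\le2p$.
\end{lemma}

\begin{proof}
Condition on the history before the epoch, all contexts of the epoch, and the
independent seeds used to draw its pairs. These determine every $u_t$, and hence
$\Sigma$. Later contexts and seeds are independent of earlier signs and outcomes.
By Eq.~\eqref{eq:center}, the variables $\sigma_tY_t-u_t^\top\theta^\star$ therefore
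remain martingale differences, each confined to a fixed interval of length two.

For fixed $u\ne0$ we have $\sum_t(u^\top\Sigma^{-1}u_t)^2\le\|u\|^2_{\Sigma^{-1}}$. By
Hoeffding's lemma, $\zeta_u=u^\top v/\|u\|_{\Sigma^{-1}}$ is $1$-sub-Gaussian, so
$\E e^{\zeta_u^2/4}\le2$. There are at most $K^2$ unordered pairs of distinct actions.
We give two valid choices of $\Gamma$.

First, $Q:=\E_Xe^{\chi(X)^2/4}\ge1$ has $\E Q\le2K^2$. Use
$\chi^2\le y+4e^{(\chi^2-y)/4}$ with $y=4\log(Q/p)\ge0$. This gives
$\E_X[h\chi^2]\le2py+4p$, so we may take $\Gamma=y+2=\Op(\log(eK/p))$.

Second, for each pair $a\ne b$ the vectors $u(x,a,b)$, $x\in\R^d$, form a
$d$-dimensional subspace. Its unit sphere in the norm $\|\cdot\|_{\Sigma^{-1}}$ has a
$\frac12$-net of size at most $5^d$. The quantity $\sup_x\chi(x)$ is at most twice the
maximum of $|\zeta_u|$ over these nets. Thus
$\E\exp(\sup_x\chi(x)^2/16)\le2K^25^d$, and we may take
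$\Gamma=\sup_x\chi(x)^2=\Op(d+\log(eK))$.

The better of the two choices gives $\Op(\ell)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Write $\mathsf e_a=\hat\tau^{k+1}_a-\tau_a$.

\emph{Design rule.} The claims on $g_t$ follow from Lemma~\ref{lem:design}. The
vector $y=\tau(x)$ is feasible in Eq.~\eqref{eq:project}, with objective at most
$\chi(x)+\|\beta\|_\Sigma\le\chi(x)+\sqrt\ell$. By the triangle and AM--GM inequalities,
\[
|\mathsf e_a(x)-\mathsf e_b(x)|\le4\{\chi(x)+\sqrt\ell\}\|u(x,a,b)\|_{\Sigma^{-1}}
\le\frac{\gamma_k}4\|u(x,a,b)\|^2_{\Sigma^{-1}}
+\frac{32\{\chi(x)^2+\ell\}}{\gamma_k}\mathbf 1\{a\ne b\}.
\]
Integrate under $\nu=\pi\otimes\pi'$, which is feasible with
$\pi_\nu=(\pi+\pi')/2$. Apply Eq.~\eqref{eq:cover} with $j=k$, and
Lemma~\ref{lem:conf} with $h(x)=\nu(a\ne b\mid x)$. This gives Eq.~\eqref{eq:transfer}
with
\[
\epsilon_k=\frac{Z_k}{4m_k}+\frac{64p(\Gamma+\ell)}{\gamma_k}=\Op(\cE_k/m_k),
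\]
because $p\ell/\gamma_k=\gamma_kD/m_k$.

\emph{Inverse-gap rule.} Write $\omega=\omega_k$ and $m=m_k$. The definition of $q_t$
gives $g_t\le\omega$, which proves the claims on $g_t$. The left side of
Eq.~\eqref{eq:transfer} is at most $4p$, so we may assume $\omega\le p$. Then
$\alpha=\bar\ell p^2/\omega^2$.

By Eq.~\eqref{eq:normal}, $|z(x,a)^\top(\theta^\star+\beta)|\le1$. Clipping cannot
increase the distance to this number, so
\[
|\mathsf e_a(x)-z(x,a)^\top\beta|\le|z(x,a)^\top v|\le\mathbf 1\{a\ne0\}\chi(x)/\sqrt\alpha .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:conf}, the mean of this under any feasible
policy is at most $p\sqrt{2\Gamma/\alpha}=\Op(\omega)$.

It remains to bound $|\E_\pi z^\top\beta-\E_{\pi'}z^\top\beta|$. Fix a round $t$ of the
epoch and let $b_t(x)$ be its greedy action at $x$. We may subtract
$z(x,b_t(x))^\top\beta$ inside both expectations. For $a\ne b_t(x)$ and
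$u=u(x,a,b_t(x))$, the AM--GM inequality gives
\[
2|u^\top\beta|\le\tfrac18\{\omega+G_t(x,a)\}+\frac{8K}\omega\,q_t(a\mid x)(u^\top\beta)^2 .
\]
Put $M_t=\E_{t-1}u_tu_t^\top$. Integrate, using $\pi(a\mid x),\pi'(a\mid x)\le1$ in the
last term. Averaging over $t$ and applying Lemma~\ref{lem:pace}(c) gives
\begin{equation}
|\E_\pi z^\top\beta-\E_{\pi'}z^\top\beta|
\le\tfrac18\{\hReg_k(\pi)+\hReg_k(\pi')\}+\Op(\cE_k/m)
+\frac{16K}{m\omega}\sum_t\beta^\top M_t\beta .
\label{eq:bias}
\end{equation}

We use the following consequence of Lieb's theorem \cite{tropp}: for a fixed
symmetric matrix $A$ and a bounded random symmetric matrix $W$,
$\E\tr e^{A+W}\le\tr e^{A+\log\E e^W}$. Since $e^{-uu^\top}\preceq I-uu^\top/2$, we have
$\log\E_{t-1}e^{-u_tu_t^\top}\preceq-M_t/2$. Iterating gives
$\E\tr\exp\sum_t(M_t/2-u_tu_t^\top)\le D$, and hence
$\sum_tM_t\preceq2\Sigma+\Op(\log(eD))I$. As $\alpha\ge\log(eD)$, it follows that
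$\sum_t\beta^\top M_t\beta=\Op(\alpha r^2)$. The last term of Eq.~\eqref{eq:bias} is
therefore $\Op(K\bar\ell p^2r^2/(m\omega^3))=\Op(\omega)$. Since
$\omega\le\cE_k/m$, the proof is complete.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We use the original units, so $\rho=p=N/T$. In all instances $f=0$, and the noise
is i.i.d.\ with density proportional to $(1-y^2)_+^4$. Any context probability left
unassigned is placed on $x=0$. We bound the average regret under a prior, so we may
assume that the learner is deterministic. The context law never depends on the
random parameter.

Shifts of a compactly supported law have infinite relative entropy, so we compare
them with a smoothed law.

\begin{lemma}[Smoothed reference law]\label{lem:noise}
Let $0<\Delta\le1$ and $|\mu|,|\mu'|\le\Delta$. Let $P_\mu$ be the law of $\mu+\xi$, and put
$Q_{\mu'}=(1-\varepsilon)P_{\mu'}+\varepsilon\,\mathrm{Unif}[-2,2]$ with
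$\varepsilon=\Delta^4/2$. Then $\KL(P_\mu\|Q_{\mu'})\lesssim(\mu-\mu')^2+\Delta^4$.
\end{lemma}

\begin{proof}
Put $y=|\mu-\mu'|\le2\Delta$. The densities of $P_\mu$ and $P_{\mu'}$ are $h_0^4$ and $h^4$
for bounded nonnegative functions with $|h_0-h|\lesssim y$. On $[-2,2]$, the density $q$
of $Q_{\mu'}$ satisfies $q\ge h^4/2+\varepsilon/4$ and
$|h_0^4-q|\lesssim yh^3+y^4+\varepsilon$. Hence
\[
\KL(P_\mu\|Q_{\mu'})\le\int\frac{(h_0^4-q)^2}q\lesssim y^2+\frac{y^8}\varepsilon+\varepsilon
\lesssim y^2+\Delta^4 .\qedhere
\]
\end{proof}

We prove (b) first, since it covers the case of bounded $\ell_\star$ in (a).

\begin{proof}[Proof of part (b)]
Let $g=\min\{d,\lceil1/p\rceil\}$ and choose an integer $1\le s\le d/g$. Give each of
the contexts $e_1,\dots,e_{sg}$ probability $q=p/(2s)$. Their total mass is
$gp/2\le1$. Split them into $s$ groups of size $g$. A \emph{cell} is one of these
contexts together with a priced action, so it is a coordinate of $\theta^\star$.

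Independently for each group, choose a uniform cell and give it a value uniform on
$\{-\Delta,0,\Delta\}$. All other coordinates are zero. Here
\[
n=\frac N{Ksg},\qquad\Delta=\min\Big\{\frac{\bar\eta}{\sqrt s},\frac{\varepsilon_0}{\sqrt n}\Big\},
\]
with $\varepsilon_0\le1$ a small universal constant. Then $\|\theta^\star\|_2\le\bar\eta$.
Treating exactly the positive cells is feasible and optimal, so
$\E[T\cdot\OPT]=Tqs\Delta/3=N\Delta/6$.

For a cell $i$, let $\PP_{i,+},\PP_{i,-},\PP_{i,0}$ be the laws of the history given
that $i$ is chosen and has value $\Delta,-\Delta,0$. Let $n_i$ count its pulls. Let
$\phi_i\in[0,1]$ be the fraction of rounds in which the learner would choose the
cell's action if shown the cell's context. Under each of the three laws,
$\E n_i=Tq\,\E\phi_i$. With $\operatorname{avg}_i$ denoting the average over all cells, the
learner's expected value is
\[
\frac{N\Delta}6\operatorname{avg}_i(\E_{i,+}\phi_i-\E_{i,-}\phi_i)
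\le\frac{N\Delta}6\operatorname{avg}_i\TV(\PP_{i,+},\PP_{i,-}).
\]

Generate the outcomes of cell $i$ from a separate i.i.d.\ sequence, and let
$n_0=\lfloor24n\rfloor$. Apply Lemma~\ref{lem:noise}, Pinsker's inequality, and the
triangle inequality through $Q_0^{\otimes n_0}$. They show that the first $n_0$ outcomes
under values $\pm\Delta$ and $0$ can be coupled to agree except with probability
$O(\Delta\sqrt{n_0})$. This is at most $1/8$ for small $\varepsilon_0$. Thus
\[
\TV(\PP_{i,\pm},\PP_{i,0})\le\tfrac18+\PP_{i,0}(n_i>24n).
\]
The law $\PP_{i,0}$ is the prior mixture conditioned on the whole group being zero,
an event of probability $1/3$. Hence
$\operatorname{avg}_i\E_{i,0}n_i\le3\operatorname{avg}_i\E n_i\le3n$. By Markov's inequality, the last
probability averages to at most $1/8$. So
$\operatorname{avg}_i\TV(\PP_{i,+},\PP_{i,-})\le1/2$, and the regret is at least $N\Delta/12$.

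It remains to choose $s$. Put $s_*=\bar\eta\sqrt{N/(Kg)}$. If $s_*<1$, take $s=1$, which
gives $N\Delta\ge\varepsilon_0\bar\eta N$. Otherwise take
$s=\min\{\lfloor s_*\rfloor,\lfloor d/g\rfloor\}$, which gives
$N\Delta=\varepsilon_0\sqrt{KsgN}$. If $s=\lfloor d/g\rfloor$, then $sg\ge d/2$. If not, then
$g<d$, so $g\ge T/N$, and $s\ge s_*/2$ gives $KsgN\ge\frac12\bar\eta N\sqrt{KT}$. In every
case $N\Delta\gtrsim\mathcal L$.
\end{proof}

\begin{proof}[Proof of part (a)]
Since $\bar\eta\sqrt N\ge Kd$ and $T\ge N$, we have $\mathcal L=\sqrt{KdN}$. By part (b), we
may assume that $k:=\lfloor\ell_\star\rfloor\le d$ exceeds a large universal constant.

\emph{Construction.} Let $M=\lfloor2\min\{K/p,e^d\}\rfloor$. Using $K\le e^d$ and the size
of $k$,
\[
2K\le M\le2K/p,\qquad\log(M/2)\ge k/2,\qquad M\le2e^{k+1}\le4^{k-1}.
\]
By volume, the unit ball of $\R^{k-1}$ contains $4^{k-1}$ points at mutual distance at
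least $1/4$. Lifting $M$ of them to the upper hemisphere gives unit vectors
$v_1,\dots,v_M\in\R^k$ with $v_j^\top v_{j'}\le31/32$ for $j\ne j'$.

Take $m=\lfloor d/k\rfloor$ disjoint sets of $k$ coordinates, called sectors. Let
$x_{ij}\in\R^d$ be $v_j$ placed in sector $i$. Give each $x_{ij}$ probability
$q=p/(2Km)$, for a total of $pM/(2K)\le1$. Independently for each sector, draw a
uniform injection $a\mapsto J_{ia}$ from $\{1,\dots,K\}$ to $\{1,\dots,M\}$. Set
\[
\theta_a^\star=\Delta\sum_{i=1}^mx_{i,J_{ia}},\qquad
\Delta=\frac{\varepsilon_0k}{\sqrt n},\qquad n=\frac N{Km},
\]
where $\varepsilon_0\le1$ is a small universal constant. The hypotheses on $N$ give
$\|\theta^\star\|_2^2=\varepsilon_0^2(Kmk)^2/N\le\bar\eta^2$ and $n\ge k^3$. In particular
$\Delta\le1$.

\emph{Reduction to counting hits.} Call $(x_{i,J_{ia}},a)$ a matched pair, and call a
round a \emph{hit} if $(X_t,A_t)$ is matched. Matched pairs have effect $\Delta$, and all
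other pairs have effect at most $31\Delta/32$. The matched contexts are distinct and
have total probability $Kmq=p/2$.

Let $\tau'$ be $\tau$ with the matched effects lowered to $31\Delta/32$. Matched pairs
still have the largest effect. Costs are equal and $p/2\le p$, so some optimal fluid
policy for $\tau'$ plays all of them. Therefore
\[
T\cdot\OPT(\tau)\ge T\cdot\OPT(\tau')+\frac\Delta{32}\cdot\frac N2 .
\]
For a fixed parameter, the learner's action law averaged over rounds and histories
is a feasible policy. Its expected total $\tau'$-value is thus at most
$T\cdot\OPT(\tau')$. It follows that
\begin{equation}
\E R(T)\ge\frac\Delta{32}\Big(\frac N2-\E[\text{number of hits}]\Big).
\label{eq:hits}
\end{equation}

A pull of cell $(i,a)$ is a round with $A_t=a$ and $X_t\in\{x_{i1},\dots,x_{iM}\}$. Let
$n_{ia}$ count these pulls, and put $n_0=\lceil8n\rceil\le9n$. A hit is \emph{early} if it
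is among the first $n_0$ pulls of its cell, and \emph{late} otherwise.

\emph{Late hits.} Given the parameter and the past, the matched context of a cell
arrives with probability $q$. Since $\sum_{i,a}n_{ia}\le N$ and $Tq=n/2$, the expected
number of late hits is at most
\[
Tq\sum_{i,a}\PP(n_{ia}\ge n_0)\le\frac n2\cdot\frac N{8n}=\frac N{16}.
\]

\emph{Early hits.} Fix a cell, and generate its noise from a separate i.i.d.\
sequence. Condition on all contexts, all other indices $J_{i'a'}$, and all other
noise. Then $J=J_{ia}$ is uniform on $M-K+1\ge M/2$ values. The learner becomes a
deterministic procedure that adaptively queries vectors
$w_1,w_2,\dots\in\{v_1,\dots,v_M\}$ and observes $y_s=w_s^\top\vartheta+\xi_s$, where
$\vartheta=\Delta v_J$. Truncate it at $n_0$ queries, and pad it with arbitrary queries
if it stops sooner.

To bound the information in these observations, define the predictor
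\[
\vartheta_1=0,\qquad
\vartheta_{s+1}=\mathrm{Proj}\big\{\vartheta_s+\mu(y_s-w_s^\top\vartheta_s)w_s\big\},\qquad
\mu=\Delta/\sqrt{n_0}\le1,
\]
where the projection is onto the Euclidean ball of radius $\Delta$. Let
$\delta_s=w_s^\top(\vartheta-\vartheta_s)$. Expanding the square gives
\[
\E\|\vartheta_{s+1}-\vartheta\|_2^2\le\E\|\vartheta_s-\vartheta\|_2^2-\mu\E\delta_s^2+\mu^2 .
\]
Hence $\sum_{s\le n_0}\E\delta_s^2\le\Delta^2/\mu+\mu n_0=2\Delta\sqrt{n_0}$.

Mutual information is at most the average relative entropy to any reference law
that does not depend on $J$. Use the reference that draws $y_s$ from
$Q_{w_s^\top\vartheta_s}$ given the earlier observations. The chain rule and
Lemma~\ref{lem:noise} give
\[
I(J;y_1,\dots,y_{n_0})\lesssim\Delta\sqrt{n_0}+n_0\Delta^4
\lesssim\varepsilon_0k+\varepsilon_0^4k^4/n\lesssim\varepsilon_0k .
\]
Now guess $J$ by the index of a uniformly chosen query. By Fano's inequality, the
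guess is correct with probability at most
\[
\frac{I(J;y_1,\dots,y_{n_0})+\log2}{\log(M/2)}\lesssim\varepsilon_0+\frac1k .
\]
For small $\varepsilon_0$ and large $k$, this probability is at most $1/72$. The cell thus
has at most $n_0/72\le n/8$ early hits in expectation, and all cells together have at
most $N/8$.

Substituting both counts into Eq.~\eqref{eq:hits} and using $mk\ge d/2$,
\[
\E R(T)\ge\frac{N\Delta}{128}=\frac{\varepsilon_0}{128}\,k\sqrt{KmN}\gtrsim\sqrt{KdN\ell_\star}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (c)]
Let $\theta_1^\star=e_1$, let the other arms have zero effect, and take
$\hat\theta^{(0)}=\theta^\star$. Give $e_1$ probability $p$. Then $T\cdot\OPT=N$, while any
learner earns at most $\min\{N,W\}$, where $W\sim\mathrm{Bin}(T,p)$ counts arrivals of
$e_1$. The variance $\sigma^2$ of $W$ is at least $N/2\ge1/2$, and its fourth central
moment is at most $3\sigma^4+\sigma^2\le5\sigma^4$. By H\"older's inequality,
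\[
\E R(T)\ge\E(N-W)_+=\tfrac12\E|W-N|\ge\frac{\sigma^3}{2\sqrt{5\sigma^4}}\gtrsim\sqrt N .
\qedhere
\]
\end{proof}

\end{document}
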